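\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}

\title{A Privacy Threshold for Exact Consensus under Distributed\\ Finite-Horizon Optimal Control with Zero-Mean Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies consensus among agents whose linear quadratic regulator (LQR) weights, drawn from finite sets, must remain $\epsilon$-differentially private for all time. The agents randomize independently, and each message is the sender's state plus otherwise arbitrary noise of zero conditional mean. Suppose that the weights are multiples of the identity, that the candidate gains of each agent have a spread of order $\Delta$, and that the graph has a spanning tree and a directed cycle. If the per-round budgets add up to $\epsilon$, exact consensus is impossible, and the optimal mean-square error is $\exp(-\Theta(\epsilon/\Delta))$ up to a factor of order $\Delta^2$. If only the true privacy loss is bounded, this trade-off is replaced by a threshold $\epsilon^*$ with $\mathrm{e}^{\epsilon^*}-1=\Theta(\Delta)$. Below it, no noise law and no scaling of the cost gives exact consensus. Above it, exact consensus is attainable. We construct a distributed mechanism that attains it exponentially fast at budgets of this order, keeps the LQR controllers unchanged, and preserves the consensus value in expectation. The mechanism cancels its own past leakage, and it also applies to general weight matrices when the noise-free network converges. The constants depend on the graph and on the size and range of the feasible sets. On complete graphs, the bounds on the threshold do not depend on the number of agents.
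\end{abstract}

\section{Introduction}
Vehicle fleets, sensor networks and power systems are coordinated through repeated exchanges of state information. An eavesdropper who records these exchanges can identify the controllers that produced them, and hence the priorities of their owners. Differential privacy \cite{dmns,dr} limits such inference by randomizing the messages. The usual choice is zero-mean noise, which leaves the expected closed-loop trajectory intact. The usual analysis assigns a budget to each round and adds up the budgets.

For private initial states, this approach is well developed \cite{hmd}, and exact average consensus is known to be unattainable \cite{ntc}. Private cost functions are treated in \cite{hmv}, and accurate convergence with a finite budget is obtained in \cite{wn} by gradually weakening the coupling. Model parameters are protected against identification in \cite{bfs,kcg}. Ma, Wang, Spurgeon and Chen \cite{src} proposed to protect the weights of a distributed finite-horizon LQR, using error-dependent Laplace noise and a time-varying factor in the cost. With a finite total budget, their analysis gives only a bounded consensus error. Later work uses channel noise to protect references \cite{ch1} and weighting ratios \cite{ch2}. It again adds per-round budgets, and the tracking error converges to a finite random limit. These works leave open whether the residual error is caused by the particular noise, by the accounting, or by privacy itself.

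This paper answers that question for independently randomizing agents with conditionally zero-mean noise and scalar weights. On a graph with a directed cycle, adding budgets always leaves a residual error, and we determine the order of its best exponent. Privacy itself forbids exact consensus only below a positive threshold, which we locate up to constant factors. The positive result rests on a mechanism whose privacy loss stays bounded although its per-round budgets have no finite bound on their sum. The negative results cover all schedules of the scaling factor and all noise laws in the class, including laws that depend on the private weights. We also show that, with constant gains, no data-independent noise of bounded mean size gives any finite budget on a cycle, whatever its correlations.

Several ingredients are known. The mechanism uses randomized response \cite{warner}, reuses a stored response as in \cite{rappor}, and removes bias by inverse-probability weighting \cite{ht}. Joseph, Mao, Neel and Roth \cite{jmnr} showed that per-round budgets can add up to far more than the true loss, and we borrow their term \emph{compositional}. Our lower bound is a dynamic form of the Chapman--Robbins argument \cite{cr}, combined with an estimate of the kind used for exponentials of BMO martingales \cite{kaz}. It is similar in spirit to signal-to-noise limits on stabilization \cite{bmf}. The new elements are the redrawing rule that cancels past leakage and the matching limits for private feedback gains.

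\textbf{Notation:} $\|\cdot\|$ is the $\ell_\infty$-norm or the matrix norm it induces, and $\|\cdot\|_2$ is the Euclidean norm. $\|\cdot\|_{L^2}$ is the root mean square of a random variable. $e_i$ is the $i$th unit vector, and $\mathbf{1}\{\cdot\}$ is an indicator. Throughout, $\bar\epsilon\triangleq\mathrm{e}^\epsilon-1$.

\section{Problem Formulation}
We use the model of \cite{src}. There are $N\ge2$ agents with dynamics
\begin{equation}
x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\mathbb{R}^n,
\end{equation}
and the stacked initial state $X(0)$ is public. The agents communicate over a directed graph $\mathcal G$ without self-loops. Agent $i$ has in-neighbor set $\mathcal N_i$ and in-degree $d_i$. Let $P_{ij}=1/d_i$ for $j\in\mathcal N_i$, and $P_{ij}=0$ otherwise.

\begin{assumption}\label{a1}
$\mathcal G$ contains a directed spanning tree.
\end{assumption}

In round $t$, agent $i$ sends $\hat x_i(t)=x_i(t)+\eta_i(t)$. It then applies the first input of the sequence that minimizes
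\begin{multline}
\sum_{l=0}^{T-1}\Big(u_i^\top(t+l)R_iu_i(t+l)\\
+c(t)\sum_{j\in\mathcal N_i}\big\|Q_i^{1/2}(x_i(t+l)-\hat x_j(t))\big\|_2^2\Big).
\end{multline}
Here $T\ge2$, and $c(t)\in[0,1]$ is a public deterministic schedule. Rounds with $c(t)=0$ change no state, and nothing is sent in them.

The private pair $\theta_i=(Q_i,R_i)$, taken up to a common scaling, lies in a public set $\Theta_i$ with $m_i\le m$ elements. An agent without in-neighbors never moves, so we give it a single candidate and gain zero. Completing the square gives
\begin{equation}
u_i(t)=K_i^{\theta_i}(t)\big(\bar x_i(t)-x_i(t)\big),\quad \bar x_i\triangleq\sum_jP_{ij}\hat x_j .
\end{equation}
Write $K_i^\theta$ for the gain at $c=1$. The \emph{gain spreads} are
\[
\Delta_i\triangleq\max_{\theta,\theta'\in\Theta_i}\|K_i^\theta-K_i^{\theta'}\|,\quad
\Delta\triangleq\max_i\Delta_i,\quad \underline\Delta\triangleq\min_{i:d_i>0}\Delta_i,
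\]
and we assume $\Delta>0$.

For each $\theta\in\Theta_i$, define the \emph{shadow state} by $x_i^\theta(0)=x_i(0)$ and
\begin{equation}\label{shadow}
x_i^\theta(t+1)=x_i^\theta(t)+K_i^\theta(t)\big(\bar x_i(t)-x_i^\theta(t)\big).
\end{equation}
All shadows can be computed from the messages, and the true state is $x_i=x_i^{\theta_i}$. Let $\omega_i(t)\triangleq\max_{\theta,\theta'}\|x_i^\theta(t)-x_i^{\theta'}(t)\|$.

A message may carry a tag in addition to $\hat x_i(t)$. The \emph{transcript} is the sequence of all messages, and $\F_t$ is the $\sigma$-field generated by the messages before round $t$. A \emph{database} is a tuple $W=(\theta_1,\ldots,\theta_N)$. Two databases are adjacent if they differ in one entry.

\begin{definition}\label{d1}
A \emph{zero-mean mechanism} consists of a schedule $c$ and, for each $i$ and $t$, a law for the message of agent $i$ that depends on $\theta_i$, $X(0)$ and the past transcript. The messages of a round are conditionally independent given $\F_t$. For every $W$, the noise is square integrable and $\E_W[\eta_i(t)\mid\F_t]=0$.
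\end{definition}

Agents with independent private memories are covered, because their messages have such conditional laws. The algorithm of \cite{src} is covered as well.

\begin{definition}
A mechanism is \emph{$\epsilon$-differentially private} if $\mathbb P_W(\mathcal S)\le\mathrm e^\epsilon\,\mathbb P_{W'}(\mathcal S)$ for all $X(0)$, all adjacent $W,W'$ and all events $\mathcal S$ of the infinite transcript. It is \emph{$\epsilon$-compositional} if there are $\F_t$-measurable budgets $\epsilon_i(t)\ge0$ with the following two properties. Given the past, the law of agent $i$'s message in round $t$ is $\epsilon_i(t)$-differentially private in $\theta_i$. On every path, $\sum_t\epsilon_i(t)\le\epsilon$ for each $i$.
\end{definition}

Multiplying the conditional densities shows that an $\epsilon$-compositional mechanism is $\epsilon$-differentially private. We measure accuracy by
\[
\sigma\triangleq\max_W\sup_{\|X(0)\|\le1}\limsup_{t\to\infty}\E_W[V(t)],
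\]
where $V=\sum_i\|x_i-\frac1N\sum_jx_j\|_2^2$. \emph{Exact consensus} means $\sigma=0$.

\begin{problem}
Find the infimum $\sigma_{\rm c}(\epsilon)$ of $\sigma$ over $\epsilon$-compositional zero-mean mechanisms. Find the infimum $\epsilon^*$ of the budgets at which some differentially private zero-mean mechanism achieves exact consensus.
\end{problem}

Two further assumptions will be used. Let $Z$ stack all shadows of all agents, and define the seminorm
\[
|Z|\triangleq\max\Big\{\max_{i,j,\theta,\theta'}\|x_i^\theta-x_j^{\theta'}\|,\ \max_i\frac{\omega_i}{\Delta}\Big\}.
\]
Let $A_W$ be the linear map on $Z$ given by \eqref{shadow} with $c=1$ and $\hat x_j=x_j^{\theta_j}$.

\begin{assumption}\label{a2}
There are $C_0\ge1$ and $\rho\in(0,1)$ such that $|A_W^tZ|\le C_0\rho^t|Z|$ for all $W$, $Z$ and $t$.
\end{assumption}

There are finitely many databases. Hence Assumption \ref{a2} holds whenever the noise-free network reaches consensus for every $W$ and $\mathbf I-K_i^\theta$ is Schur stable for all $\theta$ and all $i$ with $d_i>0$.

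\begin{assumption}[Scalar weights]\label{a3}
Every agent with $d_i>0$ has at least two candidates. Each candidate has the form $(q\mathbf I,r\mathbf I)$ with $\vartheta\triangleq d_iq/r\in[\vartheta_-,\vartheta_+]\subset(0,\infty)$.
\end{assumption}

In this case the Riccati recursion gives $K_i^\theta(t)=k(c(t)\vartheta)\mathbf I$, where $k=k_T$ and
\[
k_1=0,\qquad k_{l+1}(\vartheta)=\frac{\vartheta+k_l(\vartheta)}{1+\vartheta+k_l(\vartheta)}.
\]
By induction, $k$ is smooth on $[0,\infty)$, with $k(0)=0$, $k<1$ and $k'>0$.

\begin{lemma}\label{l1}
Assumptions \ref{a1} and \ref{a3} imply Assumption \ref{a2}, with $C_0$ and $\rho$ depending only on $N$, $T$ and $\vartheta_\pm$. On complete graphs they can be chosen independently of $N$.
\end{lemma}
\begin{proof}
Put $\kappa_\pm=k(\vartheta_\pm)$. In each coordinate, $A_W$ is a stochastic matrix with a positive diagonal, and its positive entries are at least $\alpha=\min\{1-\kappa_+,\kappa_-/N\}$. Every shadow is reached from the true state of the root within $N$ steps. So $A_W^N$ has a column with all entries at least $\alpha^N$, and it shrinks the diameter of $Z$ by the factor $1-\alpha^N$. On a complete graph with $N\ge3$, any two rows of $A_W$ share mass at least $\kappa_-/2$. The diameter then shrinks by the factor $1-\kappa_-/2$ in each step. Finally, \eqref{shadow} gives
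\[
\omega_i(t+1)/\Delta\le(1-\kappa_-)\,\omega_i(t)/\Delta+\operatorname{diam}Z(t),
\]
so $\omega_i/\Delta$ also decays exponentially, with constants of the stated kind.
\end{proof}

\section{Main Results}

\subsection{Differentially Private LQR Consensus Mechanism}
Set $c\equiv1$ and $B=\bar\epsilon/2$. Fix numbers $p(a)>0$, $a\ge1$, with $\sum_ap(a)\le1/2$. Randomized response on $\Theta_i$ is the law
\[
\mathcal R_i(\psi\mid\theta)=\frac{1+B\,\mathbf 1\{\psi=\theta\}}{m_i+B}.
\]
Agent $i$ stores a \emph{decoy} $\varphi\in\Theta_i$ and its \emph{age} $a$. In each round it computes, for $\theta,\psi\in\Theta_i$,
\begin{align}
\ell(\theta)&=1+B\,\mathbf 1\{\theta=\varphi\}-\sum_{b<a}p(b),\label{ell}\\
g(\theta)&=\ell(\theta)\big(x_i^\theta(t)-x_i^\varphi(t)\big),\\
J(\psi)&=g(\psi)+\frac1B\Big(m_ig(\psi)-\sum_{\theta}g(\theta)\Big).\label{J}
\end{align}
Note that $\ell(\theta)\ge\max\{1/2,p(a)\}$.

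\begin{algorithm}
\caption{Decoy-redrawing LQR consensus (agent $i$)}
\begin{algorithmic}[1]
\STATE Draw $\varphi\sim\mathcal R_i(\cdot\mid\theta_i)$ and set $a=1$.
\FOR{$t=0,1,2,\ldots$}
\STATE Compute \eqref{ell}--\eqref{J}. Toss a coin with success probability $p(a)/\ell(\theta_i)$.
\IF{the toss fails}
\STATE Send $\hat x_i(t)=x_i^\varphi(t)$ and set $a\leftarrow a+1$.
\ELSE
\STATE \emph{Redraw:} draw $\psi\sim\mathcal R_i(\cdot\mid\theta_i)$ and send $\hat x_i(t)=x_i^\varphi(t)+J(\psi)/p(a)$.
\STATE Set $\varphi\leftarrow\psi$ and $a\leftarrow1$.
\ENDIF
\STATE Apply the LQR input for the true weights $\theta_i$, and update all shadows by \eqref{shadow}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An agent needs only the messages of its in-neighbors. In the analysis, the decoys and the outcomes of the tosses are given to the eavesdropper as tags.

\subsection{Privacy Analysis}
\begin{theorem}\label{t1}
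For all finite feasible sets and every $\epsilon>0$, Algorithm 1 is a zero-mean mechanism and is $\epsilon$-differentially private over the infinite horizon.
\end{theorem}
\begin{proof}
For $\psi\sim\mathcal R_i(\cdot\mid\theta)$ we have
\[
\E g(\psi)=\frac{\sum_{\theta'}g(\theta')+Bg(\theta)}{m_i+B},
\]
so $\E J(\psi)=g(\theta)$. The conditional mean of the message is therefore
\[
x_i^\varphi+\frac{p(a)}{\ell(\theta_i)}\,\frac{g(\theta_i)}{p(a)}=x_i^{\theta_i}.
\]
The noise takes finitely many values in each round, so it is square integrable.

Next, consider a finite tag history of agent $i$ with redraws at ages $a_1,\ldots,a_r$. We claim that its probability when $\theta_i=\theta$ is
\begin{equation}\label{lik}
\frac{\ell(\theta)}{m_i+B}\prod_{j=1}^r\frac{p(a_j)}{m_i+B},
\end{equation}
where $\ell$ is \eqref{ell} for the current decoy and age. This holds after Step 1. A failed toss multiplies the probability by $(\ell(\theta)-p(a))/\ell(\theta)$, and $\ell(\theta)-p(a)$ is the new value of $\ell(\theta)$. A redraw multiplies it by
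\[
\frac{p(a)}{\ell(\theta)}\cdot\frac{1+B\,\mathbf 1\{\psi=\theta\}}{m_i+B}.
\]
The old $\ell(\theta)$ cancels, and the last numerator is the new $\ell(\theta)$. This proves \eqref{lik}.

Only $\ell(\theta)$ in \eqref{lik} depends on $\theta$, and $\ell(\theta)/\ell(\theta')\le1+2B=\mathrm e^\epsilon$. The tag processes of different agents are independent. All messages are functions of the tags and $X(0)$, and these functions do not involve $W$. The privacy inequality thus holds on every $\F_t$, and a monotone class argument extends it to the infinite transcript.
\end{proof}

\begin{remark}
By \eqref{lik}, a redraw removes all evidence carried by the earlier decoys. A hypothesis that the past favors is less likely to produce a redraw, by exactly the factor by which it was favored.
\end{remark}

\subsection{Consensus Analysis}
Define
\[
h\triangleq\frac{\max\{1,\,2\max_{i,\theta}\|K_i^\theta\|\}}{\min_{i:d_i>0}d_i},\qquad
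G\triangleq\frac{16C_0^2Nh\Delta}{\rho(1-\rho)}.
\]
Suppose that each message $\hat x_j$ is changed by $\zeta_j$. By \eqref{shadow}, the next value of $Z$ changes by a vector of seminorm at most
\begin{equation}\label{imp}
h\sum_j\|\zeta_j\|.
\end{equation}

\begin{theorem}\label{t2}
Let Assumption \ref{a2} hold, with arbitrary weight matrices, and let
\begin{equation}\label{cond}
\mathrm e^\epsilon-1\ge4m(G+G^2).
\end{equation}
Run Algorithm 1 with $p(a)=(1-\mu)\mu^{a-1}/(8C_0^2)$, where $\mu=\rho^{1/(2N)}$. Then, for every $W$,
\begin{equation}\label{rate}
\E|Z(t)|^2\le4^NC_0^2\,\rho^t\,|Z(0)|^2 .
\end{equation}
The noise and the inputs decay exponentially in mean square. All states converge, almost surely and in mean square, to a common limit whose expectation is the noise-free consensus value for $W$.
\end{theorem}
\begin{proof}
Put $\beta=B/m$. We have $g(\varphi)=0$, and $\ell(\theta)\le1$ for $\theta\ne\varphi$. Hence
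\begin{equation}\label{Jb}
\|J(\psi)\|\le(1+2/\beta)\,\Delta\,|Z(t)|.
\end{equation}
Let $\nu=h(1+2/\beta)\Delta$ and $f(a)=C_0\big(1+\nu/(\rho\,p(a))\big)$.

We first bound $|Z(t)|$ along each path. Split the rounds before $t$ into blocks that end at the rounds where some agent redraws, followed by a last block without redraws. Within a block the decoys form a fixed database $\tilde W$. So $Z$ evolves by $A_{\tilde W}$, except for the terms $J/p(a)$ in the final round. Consider a block of length $l$ that starts at $t_0$ and ends with redraws at ages $a_i$, $i\in I$. Assumption \ref{a2}, \eqref{imp} and \eqref{Jb} give
\begin{align*}
|Z(t_0+l)|&\le C_0\rho^l\Big(1+\sum_{i\in I}\frac{\nu}{\rho\,p(a_i)}\Big)|Z(t_0)|\\
&\le\rho^l\,|Z(t_0)|\prod_{i\in I}f(a_i).
\end{align*}
Let $a_{i,1},a_{i,2},\ldots$ be the ages at which agent $i$ redraws before round $t$. Multiplying over the blocks yields
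\[
|Z(t)|\le C_0\rho^t|Z(0)|\prod_{i,j}f(a_{i,j}).
\]
Since $\sum_ja_{i,j}\le t$ for each $i$ and $\rho=\mu^{2N}$,
\begin{equation}\label{path}
|Z(t)|^2\le C_0^2\rho^t|Z(0)|^2\prod_i\prod_j\mu^{2a_{i,j}}f(a_{i,j})^2 .
\end{equation}

We now take expectations. Sum \eqref{lik} over the $r+1$ decoys. The last decoy contributes $\sum_\varphi\ell(\theta)/(m_i+B)\le1$, and each earlier one contributes a factor $m_i$. So the list of ages $(a_1,\ldots,a_r)$ has probability at most $\prod_j\big(p(a_j)/(1+\beta)\big)$. The $i$th factor in \eqref{path} therefore has expectation at most $\sum_{r\ge0}\varpi^r$, where
\[
\varpi\triangleq\frac1{1+\beta}\sum_{a\ge1}\mu^{2a}p(a)f(a)^2 .
\]
We have $f(a)^2\le2C_0^2\big(1+\nu^2/(\rho\,p(a))^2\big)$, $\sum_ap(a)=1/(8C_0^2)$, and
\[
\sum_a\frac{\mu^{2a}}{p(a)}\le\frac{8C_0^2}{(1-\mu)^2},\qquad 1-\mu\ge\frac{1-\rho}{2N}.
\]
These bounds give
\[
\varpi\le\frac{1+G^2(1+2/\beta)^2}{4(1+\beta)}\le\frac14\Big(1+\frac{2G^2}{\beta}+\frac{4G^2}{\beta^2}\Big).
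\]
By \eqref{cond}, $\beta\ge2G^2$ and $\beta\ge2G$, so $\varpi\le3/4$. The factors in \eqref{path} are independent across agents, and \eqref{rate} follows.

In round $t$ the age is at most $t+1$, and a redraw has probability at most $2p(a)$. By \eqref{Jb},
\[
\E\|\eta_i(t)\|^2=O\big(\mu^{-t}\,\E|Z(t)|^2\big)=O\big((\rho/\mu)^t\big).
\]
The same bound follows for $\E\|u_i(t)\|^2$, and $\rho<\mu$. Hence each state converges almost surely and in mean square. The limits agree by \eqref{rate}. Since $\E\eta_i(t)=0$, the mean $\E X(t)$ is the noise-free trajectory.
\end{proof}

\subsection{Fundamental Limits and Optimal Trade-off}
In this subsection, Assumptions \ref{a1} and \ref{a3} hold. The lower bounds use only the first coordinate of each state, so in Lemmas \ref{l2} and \ref{l3} states and noises denote that coordinate.

Suppose that $\mathcal G$ has a directed cycle, and let $\C$ be a strongly connected component with at least two nodes. By the Perron--Frobenius theorem, there are $\gamma\in(0,1]$ and a positive probability vector $\pi$ on $\C$ with
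\[
\sum_{j\in\C}\pi_jP_{ji}=\gamma\pi_i,\qquad i\in\C .
\]
If $\mathcal G$ is strongly connected, then $\gamma=1$. Label the agents so that $\pi_1$ is the largest entry. Then $\pi_1\ge1/N$.

Fix a database $W$ in which each $i\in\C$ has its smallest ratio $\vartheta_i$. Let $W^i$ be obtained from $W$ by giving agent $i$ its largest ratio $\vartheta_i'$. Denote the corresponding gains by $\kappa_i(t)\le\kappa_i'(t)$ and the corresponding shadows by $x_i$ and $x_i'$. Put $z_i=x_i'-x_i$. Expectations refer to $W$ unless stated otherwise.

Let $k_-$ and $k_+$ be the minimum and maximum of $k'$ on $[0,\vartheta_+]$. Set
\[
M=\frac{k_+}{k_-},\quad \bar c(t)=k_+\vartheta_+c(t),\quad \delta_i=\frac{\vartheta_i'-\vartheta_i}{M\vartheta_+},
\]
and $\delta=\min_{i\in\C}\delta_i$. By the mean value theorem,
\begin{equation}\label{gains}
\kappa_i'\le\bar c,\qquad \delta_i\bar c\le\kappa_i'-\kappa_i\le M\delta_i\bar c,
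\end{equation}
and $\underline\Delta/(Mk_+\vartheta_+)\le\delta\le1$.

The first lemma shows that a private mechanism can be reweighted, at bounded cost, so that each agent on average sends the extrapolated state $x_i+s_iz_i$.

\begin{lemma}\label{l2}
Consider an $\epsilon$-differentially private zero-mean mechanism. Let $S\ge1$, and let $s_i(t)\in[-S,S]$ be deterministic, with $s_i=0$ for $i\notin\C$. There is a martingale $D_t$, bounded for each $t$, with $D_0=1$ and
\begin{equation}\label{tilt}
\E[D_{t+1}\eta_i(t)\mid\F_t]=D_t\,s_i(t)z_i(t)\quad\text{for all }i,
\end{equation}
where the right side is zero for $i\notin\C$. Moreover:
\begin{enumerate}
\item[(a)] $\E D_t^2\le2^N$ if $5S\mathrm e^\epsilon\bar\epsilon\le1$;
\item[(b)] $\E D_t^2\le\mathrm e^{2NS\epsilon}$ if the mechanism is $\epsilon$-compositional.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in\C$, let $L_i(t)\in[\mathrm e^{-\epsilon},\mathrm e^\epsilon]$ be the density of $\mathbb P_{W^i}$ with respect to $\mathbb P_W$ on $\F_t$. The two measures differ only in the message laws of agent $i$. Hence
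\[
L_i(t+1)=L_i(t)(1+\xi_i(t)),
\]
where $1+\xi_i(t)$ is the conditional likelihood ratio of that agent's message. Given $\F_t$, the pairs $(\xi_i,\eta_i)$ are independent, and $\xi_i$ has mean zero. The message has conditional mean $x_i'$ under $W^i$ and $x_i$ under $W$, so $\E[\xi_i\eta_i\mid\F_t]=z_i$. Therefore
\[
D_t\triangleq\prod_{l<t}\prod_{i\in\C}\big(1+s_i(l)\xi_i(l)\big)
\]
is a martingale that satisfies \eqref{tilt}.

For (a), let $F(L)=2\bar\epsilon^2-(L-1)^2$. This lies in $[\bar\epsilon^2,2\bar\epsilon^2]$ for $L\in[\mathrm e^{-\epsilon},\mathrm e^\epsilon]$. Drop the indices, write $L^+=L(1+\xi)$, and take expectations given $\F_t$. Since $F(L^+)-F(L)=-L\xi(L+L^+-2)$,
\begin{align*}
&\E[(1+s\xi)^2F(L^+)]-F(L)\\
&\quad=\E\big[\xi^2\big(-L^2-2sL(L+L^+-2)+s^2F(L^+)\big)\big]\\
&\quad\le\big(-L^2+4S\bar\epsilon L+2S^2\bar\epsilon^2\big)\E[\xi^2].
\end{align*}
This is nonpositive because $S\bar\epsilon\le L/5$. By conditional independence, $D_t^2\prod_{i\in\C}F(L_i(t))$ is a supermartingale, which gives (a).

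For (b), we have $|\xi_i(t)|\le\mathrm e^{\epsilon_i(t)}-1$. Bernoulli's inequality gives
\[
\E[(1+s_i\xi_i)^2\mid\F_t]\le1+S^2(\mathrm e^{\epsilon_i(t)}-1)^2\le\mathrm e^{2S\epsilon_i(t)}.
\]
So $D_t^2\exp\big(-2S\sum_{i\in\C}\sum_{l<t}\epsilon_i(l)\big)$ is a supermartingale, which gives (b).
\end{proof}

The second lemma shows that extrapolation by a factor of order $1/\delta$ prevents agreement, for every schedule. Let $\hat\pi_1=8M\pi_1$, and $\hat\pi_i=\pi_i$ for the other $i\in\C$.

\begin{lemma}\label{l3}
Let $S=528M^3/(\gamma\delta)$. For every schedule and every time $\tau$, there are deterministic $v(t)$, $w_i(t)$ and $s_i(t)\in[0,S]$, with $s_i=0$ outside $\C$, such that
\[
\Phi(t)=v(t)^\top x(t)+\sum_{i\in\C}w_i(t)z_i(t)
\]
has the following properties. For $t<\tau$ and some deterministic $b_i(t)$,
\begin{equation}\label{incr}
\Phi(t+1)-\Phi(t)=\sum_ib_i(t)\big(\eta_i(t)-s_i(t)z_i(t)\big).
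\end{equation}
Furthermore, $|v_1(0)|\ge1/(16MN)$ and
\begin{equation}\label{term}
\Phi(\tau)=\frac{\pi_1}{16M}\big((Px)_1-x_1\big)(\tau)+\sum_{i\in\C}\frac{\hat\pi_i}{\delta_i}z_i(\tau).
\end{equation}
\end{lemma}
\begin{proof}
A superscript $+$ denotes time $t+1$. With $y=P(x+\eta)-x$, the dynamics are
\[
x_i^+=x_i+\kappa_iy_i,\qquad z_i^+=(1-\kappa_i')z_i+(\kappa_i'-\kappa_i)y_i .
\]
Take $w_i=0$ outside $\C$, and define
\[
\chi_i=\kappa_iv_i^++(\kappa_i'-\kappa_i)w_i^+,\qquad b=P^\top\chi .
\]
Then $\chi^\top y=(b-\chi)^\top x+b^\top\eta$. So \eqref{incr} holds provided that
\begin{equation}\label{co}
v=v^++b-\chi,\quad w_i=(1-\kappa_i')w_i^++s_ib_i\ \ (i\in\C).
\end{equation}

Let $\alpha(t)=\prod_{l=t}^{\tau-1}(1+32M^2\bar c(l))$, and choose
\[
w_i(t)=\frac{\hat\pi_i\alpha(t)}{\delta_i},\qquad v(\tau)=\frac{\pi_1}{16M}(P^\top-\mathbf I)e_1 .
\]
This gives \eqref{term}. Define $v(t)$ backward in time by \eqref{co}. If $\bar c(t)=0$, nothing changes in round $t$ and we set $s_i(t)=0$.

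The vectors $v$ and $\chi$ vanish at every node that has no directed path to $\C$. A node that listens to $\C$ and has a path to $\C$ belongs to $\C$. Hence $b_i=\sum_{j\in\C}P_{ji}\chi_j$ for $i\in\C$.

We show by backward induction that, for $i\in\C$,
\begin{equation}\label{cone}
|v_i(t)|\le\frac{\hat\pi_i\alpha(t)}2,\qquad v_1(t)\le-\frac{\pi_1\alpha(t)}{16M}.
\end{equation}
At $t=\tau$ this follows from $P_{11}=0$ and $\pi_1P_{1i}\le\gamma\pi_i$. Assume \eqref{cone} at $t+1$, and put $\lambda=\bar c(t)\alpha(t+1)$. By \eqref{gains},
\[
\tfrac12\lambda\hat\pi_i\le\chi_i\le2M\lambda\hat\pi_i .
\]
Since $\pi\le\hat\pi\le8M\pi$, it follows that
\[
\tfrac12\gamma\lambda\pi_i\le b_i\le16M^2\lambda\pi_i .
\]
Thus $|b_i-\chi_i|\le16M^2\lambda\hat\pi_i=\hat\pi_i(\alpha-\alpha^+)/2$, which gives the first bound in \eqref{cone}. The sum defining $b_1$ does not involve $\chi_1$, so $b_1\le2M\lambda\pi_1$. Also $\chi_1\ge4M\lambda\pi_1$. Hence
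\[
b_1-\chi_1\le-2M\lambda\pi_1=-\frac{\pi_1(\alpha-\alpha^+)}{16M},
\]
which gives the second bound.

When $\bar c(t)>0$ we have $b_i>0$ on $\C$, and the second equation in \eqref{co} determines
\[
0\le s_i=\frac{(32M^2\bar c+\kappa_i')w_i^+}{b_i}\le\frac{66M^2\hat\pi_i}{\gamma\pi_i\delta_i}\le S .
\]
The bound on $|v_1(0)|$ follows from \eqref{cone}, $\alpha(0)\ge1$ and $\pi_1\ge1/N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a3} hold. There are positive constants $c_1,\ldots,c_6$, depending only on $\mathcal G$, $n$, $m$, $T$ and $\vartheta_\pm$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal G$ has no directed cycle, then for every $\epsilon>0$ some $\epsilon$-compositional zero-mean mechanism achieves exact consensus.
\item[(ii)] If $\mathcal G$ has a directed cycle, then for every $\epsilon>0$,
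\[
c_1\underline\Delta^2\,\mathrm e^{-c_2\epsilon/\underline\Delta}\le\sigma_{\rm c}(\epsilon)\le c_3\,\mathrm e^{-c_4\epsilon/\Delta}.
\]
\item[(iii)] If $\mathcal G$ has a directed cycle, then
\[
c_5\underline\Delta\le\mathrm e^{\epsilon^*}-1\le c_6\Delta .
\]
If $\mathcal G$ is strongly connected, $c_5$ depends only on $T$ and $\vartheta_+$. If $\mathcal G$ is complete, $c_6$ depends only on $m$, $T$ and $\vartheta_\pm$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds in (ii) and (iii).} Take any $\epsilon$-differentially private zero-mean mechanism. Let the first coordinates of the initial states form the vector $e_1$, and let all other coordinates be zero. Fix $\tau$. Take $s_i$ and $\Phi$ from Lemma \ref{l3}, and $D_t$ from Lemma \ref{l2}. By \eqref{tilt} and \eqref{incr}, $D_t\Phi(t)$ is a martingale up to time $\tau$. Since $\Phi(0)=v_1(0)$,
\begin{equation}\label{cs}
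\frac1{16MN}\le|\E[D_\tau\Phi(\tau)]|\le\|D_\tau\|_{L^2}\|\Phi(\tau)\|_{L^2}.
\end{equation}

Any two true states satisfy $|x_i-x_j|^2\le2V$. For $i\in\C$, choose $j\ne i$ and write $z_i=(x_i'-x_j)-(x_i-x_j)$. Under $W^i$ the shadows $x_i'$ and $x_j$ are true states. So privacy gives $\E|x_i'-x_j|^2\le2\mathrm e^\epsilon\,\E_{W^i}V$. Together with \eqref{term} and $\sum_i\hat\pi_i\le8M$, this yields
\[
\limsup_{\tau\to\infty}\|\Phi(\tau)\|_{L^2}\le\frac{17M}{\delta}\,\mathrm e^{\epsilon/2}\sqrt{2\sigma}.
\]
Substituting into \eqref{cs},
\begin{equation}\label{low}
\sigma\ge\frac{\delta^2\,\mathrm e^{-\epsilon}}{2\,(272M^2N)^2\,\sup_\tau\E D_\tau^2}.
\end{equation}
For a compositional mechanism, Lemma \ref{l2}(b) and \eqref{low} give the lower bound in (ii). If $\bar\epsilon\le1/(6S)$, then Lemma \ref{l2}(a) applies, and \eqref{low} gives $\sigma>0$ for every mechanism. Hence
\[
\mathrm e^{\epsilon^*}-1\ge\frac1{6S}=\frac{\gamma\delta}{3168M^3},
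\]
which is the lower bound in (iii). For a strongly connected graph, $\gamma=1$.

\emph{Upper bound in (iii).} Apply Lemma \ref{l1} and Theorems \ref{t1} and \ref{t2}. Since $\Delta<1$, the right side of \eqref{cond} is at most $c_6\Delta$. On a complete graph, $Nh\le4$, and $C_0$ and $\rho$ do not depend on $N$.

\emph{Upper bound in (ii).} Given budgets $\epsilon_t$, let each component of $\eta_i(t)$ be an independent Laplace variable with scale $n\omega_i(t)/\epsilon_t$. This scale is a function of the transcript. Any two shadows of agent $i$ are within $\ell_1$-distance $n\omega_i(t)$, so round $t$ is $\epsilon_t$-differentially private \cite{dmns}.

Let $c(t)=1$ and $\epsilon_t=\epsilon/\tau$ for $t<\tau$, and let $c(t)=0$ afterwards. Put $r_t=(\E|Z(t)|^2)^{1/2}$ and $\nu=\sqrt{2n}\,nNh\Delta\tau/\epsilon$. By \eqref{imp} and $\omega_i\le\Delta|Z|$, for $t\le\tau$,
\[
r_t\le C_0\rho^tr_0+C_0\nu\sum_{l<t}\rho^{t-1-l}r_l .
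\]
Induction gives $r_t\le C_0(\rho+C_0\nu)^tr_0$. Choose the largest integer $\tau\ge0$ with $C_0\nu\le(1-\rho)/2$. Since $r_0\le2$ and $V\le nN|Z|^2$,
\[
\sigma\le4nNC_0^2\Big(\frac{1+\rho}2\Big)^{2\tau}\le c_3\,\mathrm e^{-c_4\epsilon/\Delta}.
\]

\emph{Proof of (i).} Use the same Laplace noise with $c\equiv1$ and $\epsilon_t=\epsilon/((t+1)(t+2))$. The root has no in-neighbors, so it sends its constant state $x^*$ without noise. Suppose that the messages of all in-neighbors of agent $i$ converge to $x^*$ exponentially in mean square. Then so do all shadows of agent $i$, and $\omega_i(t)$ decays exponentially in mean square. Since $1/\epsilon_t$ grows only polynomially, $\hat x_i(t)$ converges to $x^*$ in the same sense. Induction along a topological order completes the proof.
\end{proof}

\begin{remark}[Relation to \cite{src}]
Part (ii) covers every choice of scaling factor and per-round budgets. Its upper bound calibrates the noise to $\omega_i(t)$ rather than to the agent's own consensus error, and this change is needed. In \cite{src}, the scale of $\eta_i(2)$ depends on $x_i(1)$, which depends on the weights and is not revealed by the messages. Two Laplace laws with different scales have an unbounded likelihood ratio. When the scales under adjacent databases differ with positive probability, as they do in the example of \cite{src}, the first three rounds already admit no finite budget. The proof of Theorem 1 in \cite{src} treats $x_i(t)$ as common to both databases.
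\end{remark}

\begin{remark}[Role of the zero mean]
Without the zero-mean condition there is no threshold. An agent can randomize its weights once and send the resulting shadow forever, in the spirit of functional perturbation \cite{ntc2}. The network then agrees on the value that belongs to the randomized weights, which is in general biased. Theorem \ref{t3} gives the price of keeping every message unbiased given the past.
\end{remark}

Algorithm 1 adapts its noise to the transcript and to the weights. One may ask whether noise drawn in advance could succeed through correlations across time and agents. The last theorem rules this out, without any zero-mean or independence condition. Its proof is a volume argument in the spirit of \cite{ht2}.

\begin{theorem}\label{t4}
Let Assumption \ref{a3} hold, let $c\equiv1$, and let $\mathcal G$ have a directed cycle. Suppose that the joint law of $(\eta_i(t))_{i,t}$ depends on neither $W$ nor $X(0)$, and that $\sup_{i,t}\E\|\eta_i(t)\|<\infty$. Then there is no finite $\epsilon$ for which the transcript is $\epsilon$-differentially private for all $\|X(0)\|\le1$.
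\end{theorem}
\begin{proof}
We again use the first coordinates. Let agent 1 lie on a cycle, and let its gains under two adjacent databases be $\kappa<\kappa'$. For a sequence $f$ and $\lambda>0$, write $f[\lambda]=\sum_tf(t)(1+\lambda)^{-t-1}$. The states grow at most linearly in mean, so all series below converge almost surely.

Let $K=\operatorname{diag}(\kappa_i)$ and $\Gamma=K(\lambda\mathbf I+K)^{-1}$. Transforming the dynamics gives
\[
\bar x_1[\lambda]=\phi\,\big(\eta[\lambda]+(\lambda\mathbf I+K)^{-1}x(0)\big),
\]
where $\phi=e_1^\top P(\mathbf I-\Gamma P)^{-1}$. The first entry $\phi_1$ is positive because agent 1 lies on a cycle. It is $O(1/\lambda)$ because $P_{11}=0$.

Replacing $\kappa$ by $\kappa'$ adds $\beta e_1e_1^\top$ to $\Gamma$, where $0<\beta=O(1/\lambda)$. By the resolvent identity, $\phi$ is replaced by $a\phi$, with $a=(1-\beta\phi_1)^{-1}$. For large $\lambda$ we have $1<a=1+O(\lambda^{-2})$, and therefore
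\[
b\triangleq\phi_1\Big(\frac a{\lambda+\kappa'}-\frac1{\lambda+\kappa}\Big)\ne0 .
\]
The function $a(\lambda)$ is rational and nonconstant. So there is $a_0>1$ such that, for every $l$, we can find points $\lambda_1,\ldots,\lambda_l$ at which $b\ne0$ and the values of $a$ are distinct and at least $a_0$.

Let $A$ be the diagonal matrix of these values of $a$. Let $\mathbf b$ and $U$ be the vectors of the values of $b$ and of $\phi\,\eta[\lambda]$ at these points. Suppose that the transcript is $\epsilon$-differentially private. Taking $x(0)=\xi e_1$ gives
\begin{equation}\label{dom}
\operatorname{Law}(U)\le\mathrm e^\epsilon\operatorname{Law}(AU+\xi\mathbf b),\qquad\xi\in[0,1].
\end{equation}
Iterating \eqref{dom} $l$ times,
\[
\operatorname{Law}(U)\le\mathrm e^{l\epsilon}\operatorname{Law}\Big(A^lU+\sum_{j=0}^{l-1}\xi_jA^j\mathbf b\Big).
\]
Average this over independent uniform $\xi_j\in[0,1]$. The vectors $A^j\mathbf b$ form a basis by the Vandermonde determinant, so the averaged law has a bounded density. Hence $U$ has a density with a finite positive essential supremum $H$. Now \eqref{dom} with $\xi=0$ gives $H\le\mathrm e^\epsilon H/\det A$. Thus $\epsilon\ge l\ln a_0$ for every $l$, a contradiction.
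\end{proof}

\section{Numerical Example}
The general constants above are conservative. The following values come from applying the same arguments directly to a small network, and no simulation is involved. Two agents exchange scalar states, with $T=2$, $c\equiv1$ and $q/r\in\{9/11,11/9\}$. The candidate gains are $0.45$ and $0.55$.

For the lower bound, \eqref{co} has the constant solution
\[
v=(v_0,-v_0),\quad \chi=b=(\tfrac12,\tfrac12),\quad s_i=5.5(1-0.9v_i),
\]
with $w_i=5-4.5v_i$. For small $v_0>0$ we may take $S=5.6$. Lemma \ref{l2}(a) and the martingale $D_t\Phi(t)$ then exclude exact consensus for $\epsilon\le0.03$.

For the upper bound, run Algorithm 1 with $\epsilon=5$ and $p(a)=\frac18(\frac34)^{a-1}$, so that $B>73.7$. Use the seminorm
\[
\mathsf n=|x_1^{\varphi_1}-x_2^{\varphi_2}|+2.25(\omega_1+\omega_2).
\]
With the decoys held fixed, one round gives $\mathsf n^+\le0.55\,\mathsf n+0.775(|\zeta_1|+|\zeta_2|)$, where $\zeta_i=\hat x_i-x_i^{\varphi_i}$. Changing a decoy multiplies $\mathsf n$ by at most $13/9$. With two candidates, $|J|\le(1+1/B)\omega_i$. The proof of Theorem \ref{t2} therefore applies with $f(a)=\frac{13}9(1+0.635/p(a))$. Using the weight $0.6^a$ in place of $\mu^{2a}$, we find
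\[
\varpi=\frac2{2+B}\sum_a0.6^a\,p(a)f(a)^2<0.65 .
\]
Since $0.55^2/0.6^2<0.85$,
\[
\E|x_1(t)-x_2(t)|^2\le9\cdot0.85^t\,|x_1(0)-x_2(0)|^2 .
\]
The budget $\epsilon=5$ covers the whole infinite transcript. By Theorem \ref{t3}(ii), no compositional zero-mean mechanism achieves exact consensus on this network at any finite budget.

\section{Conclusion}
This paper has characterized, up to constants, the accuracy of LQR consensus with private scalar weights and independent, conditionally zero-mean noise. Acyclic networks can agree exactly at every budget. On networks with a directed cycle, adding per-round budgets leaves an error that is exponentially small in the budget but never zero. Bounding the true privacy loss removes that error above a positive threshold, and nothing in the class removes it below. The exact value of the threshold, lower bounds for noncommuting weight matrices, and the corresponding limits under approximate differential privacy remain open.

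\end{document}
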